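\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\end{trivlist}}

\begin{document}

\title{A seating proof of the roll-call theorem\\ for the Shapley-Shubik index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the roll-call model, the players of a simple game are called in uniformly random order and answer
``yes'' or ``no''. The player whose answer settles the outcome is \emph{pivotal}. If the votes are
exchangeable and independent of the order, then the probability of being pivotal is known to equal the
Shapley-Shubik index. We prove this by a single rearrangement: supporters fill a row of seats from the
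left and opponents fill it from the right. The proof needs neither a binomial identity nor an
axiomatization of the index. The same construction gives a short proof of the converse, due to Kurz and
Napel, that only exchangeable vote distributions have this property for all simple games.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

\noindent
Imagine a council whose chamber has a single row of seats, one for each member. The members wait outside
and are called in one at a time to vote on a motion. Whoever is in favor takes the leftmost free seat, and
whoever is against takes the rightmost free seat. When everybody is seated, a clerk walks along the row from
the left and stops as soon as the members he has reached would together be strong enough to carry a motion.
He pays no attention to how they actually voted. Nevertheless, he stops at the member who decided the vote:
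the motion is certain to pass once the block of supporters covers this seat, it is certain to fail once the
block of opponents covers it, and it is open while the seat is free.

The clerk's procedure is the one by which Shapley and Shubik \cite{shapleyshubik} defined their power index:
the index of a member is the proportion of all seatings in which he stops at her. Now, for any fixed sequence
of answers, the seating is just a fixed rearrangement of the calling order. So if the calling order is
uniformly random and independent of the sequence of answers, then each member decides the vote with
probability equal to her Shapley-Shubik index. The purpose of this note is to write out these two
observations, which together prove the main theorem of Kurz \cite[Theorem 17]{kurz}.

That theorem has a long history. For independent and identically distributed votes it was stated without
proof by Mann and Shapley \cite{mannshapley}. Felsenthal and Machover \cite{felsenthalmachover} gave an
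axiomatic proof and pointed to the combinatorial difficulty of a direct one. The extension to exchangeable
votes, where the probability of a vote vector depends only on the number of supporters, is due to Hu
\cite[Proposition 4]{hu}, by combinatorial means. Kurz \cite{kurz} counts the roll calls that belong to a
given swing and a given number of supporters. This leads to two cases, each settled by a Vandermonde-type
identity. Bernardi and Freixas \cite{bernardifreixas} gave a combinatorial proof for equiprobable vote
vectors.\footnote{Our account of \cite{bernardifreixas,felsenthalmachover,hu,mannshapley} follows
\cite{kurz,kurznapel}.} The simplest earlier proof known to us is that of Kurz and Napel
\cite[Propositions 1 and 2]{kurznapel}. They consider the roll-call value on the vector space of all
coalitional games, verify linearity, efficiency, symmetry, and the null player property, and then apply
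Shapley's uniqueness theorem \cite{shapley}. They also prove that exchangeability is necessary, by explicitly
inverting a $2^{n-2}\times 2^{n-2}$ matrix, where $n$ is the number of players.

The proof given here replaces the four verifications and the uniqueness theorem by one change of summation
variable, and it quotes no earlier result. We have not seen the seating rule used for this purpose, but it
has precursors. Its two extreme cases, in which all members agree and the calling order is kept or reversed,
correspond to the two readings of the index in \cite{shapleyshubik}. Moreover, the set of members seated to
the left of the pivot is exactly the swing that is attached to a roll call in the proof of
\cite[Lemma 16]{kurz}, cf.\ also \cite[Equation (4)]{kurznapel}. What we add is to keep the entire seating
instead of this one set, after which nothing has to be counted.

Section~\ref{sec_preliminaries} fixes the notation and Section~\ref{sec_roll_call} describes the roll-call
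model. The proof of the main result is in Section~\ref{sec_main_result}. In Section~\ref{sec_converse} we
reuse the seating to prove the converse, and Section~\ref{sec_conclusion} concludes.

\section{Preliminaries}
\label{sec_preliminaries}

\noindent
Let $N=\{1,\dots,n\}$ be the set of players and $S_n$ the set of permutations of $N$. We read $\pi\in S_n$ as
an ordering in which player $l$ has position $\pi(l)$.

\begin{Definition}
  A \emph{game} is a mapping $v\colon 2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is \emph{simple} if its
  values lie in $\{0,1\}$, $v(N)=1$, and $v(S)\le v(T)$ whenever $S\subseteq T$.
\end{Definition}

For $\sigma\in S_n$ and $0\le t\le n$ let $C_t(\sigma)=\{l\in N:\sigma(l)\le t\}$ be the set of the first $t$
players. Given a game $v$, the \emph{marginal contribution} of player $i$ in $\sigma$ is
$$
  m_i(\sigma)=v\big(C_{\sigma(i)}(\sigma)\big)-v\big(C_{\sigma(i)-1}(\sigma)\big).
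$$

\begin{Definition} (\cite{shapley,shapleyshubik})
  The \emph{Shapley value} of player $i$ in a game $v$, called the \emph{Shapley-Shubik index} if $v$ is
  simple, is
  \begin{equation}
    \label{eq_ssi}
    \varphi_i(v)=\frac{1}{n!}\sum_{\sigma\in S_n} m_i(\sigma).
  \end{equation}
\end{Definition}

This is the same as the usual sum over coalitions, since each $S\subseteq N\setminus\{i\}$ is the set of
predecessors of $i$ in exactly $|S|!\,(n-1-|S|)!$ orderings.

\section{The reduction of uncertainty in a roll call}
\label{sec_roll_call}

\noindent
A \emph{roll call} is a pair $(\pi,a)\in S_n\times\{0,1\}^n$. Player $l$ is called at time $\pi(l)$ and votes
``yes'' if $a_l=1$ and ``no'' if $a_l=0$. After $h$ calls, the smallest and the largest set of supporters that
can still come about are
$$
  L_h=\{l:\pi(l)\le h,\ a_l=1\}\qquad\text{and}\qquad U_h=N\setminus\{l:\pi(l)\le h,\ a_l=0\}.
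$$
Following \cite{kurz}, we credit each player with the amount by which her vote reduces the gap
$v(U_h)-v(L_h)$.

\begin{Definition}
  \label{def_contribution}
  For a game $v$, the \emph{contribution} of player $i$ to the roll call $(\pi,a)$ is
  $$
    \delta_i(\pi,a)=\big(v(U_{h-1})-v(L_{h-1})\big)-\big(v(U_h)-v(L_h)\big),\qquad\text{where } h=\pi(i).
  $$
\end{Definition}

In a simple game, monotonicity shows that the gap is $1$ while both outcomes are possible and $0$ afterwards.
Hence $\delta_i(\pi,a)=1$ if $i$ is \emph{pivotal}, i.e., if her vote settles the outcome, and
$\delta_i(\pi,a)=0$ otherwise.\footnote{This is the expression summed in \cite[Theorem 17]{kurz}. There, votes
and outcomes are labeled $1,2$ instead of $0,1$, so that $\underline{v}_{\pi,h}(a)=v(L_h)+1$ and
$\overline{v}_{\pi,h}(a)=v(U_h)+1$, and the position of player $i$ appears in the subscripts as $\pi^{-1}(i)$.}

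\begin{Definition}
  A probability distribution $p$ on $\{0,1\}^n$ is \emph{exchangeable} if $p(a)=p(b)$ whenever $a$ and $b$
  contain the same number of ones.
\end{Definition}

\section{The main result}
\label{sec_main_result}

\noindent
We number the seats of a row from left to right by $1,\dots,n$.

\begin{Definition}
  In a roll call $(\pi,a)$, let each player, when called, take the leftmost free seat if she votes ``yes'' and
  the rightmost free seat if she votes ``no''. The \emph{seating} of $(\pi,a)$ is the permutation
  $\sigma\in S_n$ that maps each player to her seat.
\end{Definition}

\begin{Lemma}
  \label{lemma_seating}
  If $\sigma$ is the seating of $(\pi,a)$, then $\delta_i(\pi,a)=m_i(\sigma)$ for every game $v$ and every
  player $i$.
\end{Lemma}
\begin{Proof}
  Write $C_t=C_t(\sigma)$. Just before $i$ is called, let the free seats be $x+1,\dots,y$. The supporters so
  far sit to their left and the opponents so far sit to their right, so the current pair $(L,U)$ is
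  $(C_x,C_y)$. If $i$ votes ``yes'', she takes seat $x+1$ and the pair becomes $(C_{x+1},C_y)$. If she votes
  ``no'', she takes seat $y$ and the pair becomes $(C_x,C_{y-1})$. Either way $v(U)-v(L)$ drops by
  $v(C_{\sigma(i)})-v(C_{\sigma(i)-1})$.
\end{Proof}

\begin{Theorem} (Cf.\ \cite[Proposition 4]{hu}, \cite[Theorem 17]{kurz}, \cite[Theorem 1]{kurznapel})
  \label{thm_main}
  For every game $v$, every exchangeable distribution $p$ on $\{0,1\}^n$, and every player $i$ we have
  \begin{equation}
    \label{eq_main}
    \frac{1}{n!}\sum_{\pi\in S_n}\ \sum_{a\in\{0,1\}^n}p(a)\,\delta_i(\pi,a)=\varphi_i(v).
  \end{equation}
  In particular, if $v$ is simple, then the probability that $i$ is pivotal is her Shapley-Shubik index.
\end{Theorem}
\begin{Proof}
  For each $\pi$, replace the summation variable $a$ by the sequence $b$ of answers in the order in which they
  are heard, i.e., $b_{\pi(l)}=a_l$. This only permutes the entries, so $p(a)=p(b)$. The seat $\rho_b(h)$ that
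  is taken at the $h$th call is determined by $b$ alone. Thus $\rho_b\in S_n$ does not depend on $\pi$, and the
  seating is $\rho_b\circ\pi$. By Lemma~\ref{lemma_seating} the left hand side of (\ref{eq_main}) equals
  $$
    \sum_{b\in\{0,1\}^n}p(b)\cdot\frac{1}{n!}\sum_{\pi\in S_n}m_i(\rho_b\circ\pi)
    \;=\;\sum_{b\in\{0,1\}^n}p(b)\cdot\varphi_i(v)\;=\;\varphi_i(v),
  $$
  because $\rho_b\circ\pi$ runs through $S_n$ as $\pi$ does.
\end{Proof}

We remark that the inner average equals $\varphi_i(v)$ for each single sequence $b$. Hence the expected
contribution of player $i$ is $\varphi_i(v)$ whenever $\pi$ is uniform and independent of $b$, whatever the
distribution of $b$ may be. This covers bandwagon effects, for instance, where the chance of a ``yes'' depends
on the answers heard so far but not on the identities of the players.

The following example illustrates the lemma.

\begin{Example}
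  Let the players $1,\dots,5$ have weights $4,3,2,1,1$, and let $v$ be the simple game in which a coalition
  wins iff its weight is at least $7$. The table shows one roll call.
  \begin{center}
    \begin{tabular}{|ccc|c|cc|}
      \hline
      $h$ & player & vote & seat $\rho_b(h)$ & weight of $L_h$ & weight of $U_h$\\
      \hline
      1 & 3 & yes & 1 & 2 & 11\\
      2 & 1 & no  & 5 & 2 & 7\\
      3 & 5 & yes & 2 & 3 & 7\\
      4 & 2 & no  & 4 & 3 & 4\\
      5 & 4 & yes & 3 & 4 & 4\\
      \hline
    \end{tabular}
  \end{center}
  Player $2$ is pivotal, since her ``no'' defeats the motion. From left to right the seats hold the players
  $3,5,4,2,1$, with accumulated weights $2,3,4,7,11$. So it is also player $2$ who first reaches the quota in
  the seating.
\end{Example}

\section{The converse}
\label{sec_converse}

\noindent
Lemma~\ref{lemma_seating} does not involve $p$. For an arbitrary vote distribution it shows that the left hand
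side of (\ref{eq_main}) equals $\sum_{\sigma}q(\sigma)\,m_i(\sigma)$, where $q(\sigma)$ is the probability of
the seating $\sigma$. In other words, it is a random-order value in the sense of Weber \cite{weber}. This
allows us to prove the converse of Theorem~\ref{thm_main} without inverting a matrix. Here we identify a vote
vector with its set of supporters.

\begin{Theorem} (Kurz and Napel \cite[Theorem 1 and the subsequent remark]{kurznapel})
  \label{thm_converse}
  Let $p$ be a probability distribution on $\{0,1\}^n$. If (\ref{eq_main}) holds for all simple games $v$ on
  $N$ and all players $i$, then $p$ is exchangeable.
\end{Theorem}
\begin{Proof}
  For $T\subseteq N$ define $e_T\colon S_n\to\{0,1\}$ by $e_T(\sigma)=1$ iff $C_{|T|}(\sigma)=T$. If $T$ is the
  set of supporters, then the seating $\sigma$ can occur only if $e_T(\sigma)=1$. In that case it arises from
  exactly $\binom{n}{|T|}$ calling orders, one for each choice of the times at which supporters are called.
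  Hence
  \begin{equation}
    \label{eq_q}
    q=\frac{1}{n!}\sum_{T\subseteq N}\binom{n}{|T|}\,p(T)\,e_T .
  \end{equation}
  Since $e_\emptyset=e_N=1$, the function $d=q-\frac{1}{n!}$ is a linear combination of the $e_T$ with
  $T\neq\emptyset$.

  The hypothesis says that $\sum_\sigma d(\sigma)\,m_i(\sigma)=0$ for all simple games and all $i$. For
  $T\neq\emptyset$ consider the game with value $1$ at $T$ and $0$ elsewhere. It is simple if $T=N$, and
  otherwise it is the difference of the two simple games in which $S$ wins iff $S\supseteq T$ and iff
  $S\supsetneq T$, respectively. So the equation holds for this game too. Its marginal contributions satisfy
  $\sum_{i\in T}m_i=e_T$, which gives $\sum_\sigma d(\sigma)\,e_T(\sigma)=0$. Thus $d$ is orthogonal to itself,
  i.e., $d=0$.

  Now (\ref{eq_q}) reads $\sum_{t=0}^n\binom{n}{t}\,p(C_t(\sigma))=1$ for all $\sigma\in S_n$. Exchanging the
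  players in seats $t$ and $t+1$ affects only the term with index $t$. Therefore
  $p(S\cup\{i\})=p(S\cup\{j\})$ for all $S\subseteq N$ and $i,j\notin S$. As in \cite{kurznapel}, this
  suffices, because any two sets of the same size are connected by replacing one player at a time.
\end{Proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
A roll call with two possible answers builds an ordering of the players from both ends, and each player's
contribution to the roll call is her ordinary marginal contribution in that ordering. If the calling order is
uniform and independent of the votes, then this ordering is uniform exactly when the votes are exchangeable.
This explains why the pivot probabilities in a simple game are the same for all exchangeable distributions.
The argument uses that a row has two ends, one for each answer. It does not extend to three or more levels of
approval, where pivot probabilities are known to depend on the distribution of the votes, see
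\cite[Section 4]{kurz}.

\end{document}
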